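\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\CW}{C_{\mathrm{WLRA}}}
\newcommand{\rd}{\rho_{\mathrm{diag}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Online Weighted Low-Rank Approximation\\ via Convex Extension, Spectral Rounding, and Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted low-rank approximation (WLRA), a learner commits to a subspace and then sees a data point and its weights. Randomized learners can achieve sublinear regret against the best fixed rank-$k$ subspace. We ask how much a deterministic learner must lose. When the weight matrices have eigenvalues in $[1,\kappa]$, we show that the best deterministic competitive ratio in high dimension is $\Theta(k\kappa)$. More precisely, if $k\ge3$ and the learner may use rank $K\ge k$, the ratio lies between
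\[
1+\frac{(k-2)\kappa}{K+1-k}\qquad\text{and}\qquad 1+\frac{k\kappa}{K+1-k}
\]
in every dimension $d>K$. The lower bound allows unlimited computation. The upper bound is attained in polynomial time, by rounding a convex extension of the true loss to the Fantope. For entrywise weights in $\{1,\kappa\}$, a folding construction and a topological argument recover the lower bound up to a factor $O(\log\log\kappa)$, once $k/(K+1-k)$ exceeds a constant multiple of $\log\log\kappa$. At rank one, entrywise weights are easier: the optimal ratio is $\Theta(\min\{d,\sqrt\kappa\})$.
\end{abstract}

\section{Introduction}

Low-rank models summarize high-dimensional observations by a few directions. When some measurements are more reliable than others, it is natural to weight the reconstruction error, which leads to weighted low-rank approximation~\cite{SJ03}. When observations arrive over time, the model has to be chosen before the data on which it is scored. The usual tracking methods do this deterministically: they keep one current subspace and revise it after each observation.

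Formally, on round $t$ the learner chooses a subspace $U_t\subseteq\R^d$. It then receives an \emph{example} $(x_t,W_t)$, with $\|x_t\|_2\le1$ and $I\preceq W_t\preceq\kappa I$, and pays
\[
\ell_t(U_t):=\min_{z\in U_t}\|x_t-z\|_{W_t}^2,\qquad\text{where }\|v\|_W^2:=v^\top Wv .
\]
The benchmark is $\CW:=\min_{V\in\Gr(k,d)}\sum_{t=1}^T\ell_t(V)$, where $\Gr(k,d)$ is the set of $k$-dimensional subspaces. Diagonal matrices $W_t$ correspond to the familiar \emph{entrywise} weights.

Gogate, Lu, Woodruff and Zhou~\cite{GLWZ26} study this problem and obtain expected loss $\CW+\widetilde O(\kappa\sqrt{k(d-k)T})$. Their two Grassmannian algorithms draw a random subspace on every round. On two cyclic synthetic streams, these algorithms have about $26\%$ and $47\%$ lower loss than an approximate weighted Follow-the-Regularized-Leader (FTRL) baseline. They also beat the top eigenspace of a Fantope gradient method. Neither of these competitors samples its prediction. This suggests the question of the present paper: how large can the advantage of randomization be, and which deterministic learner keeps it smallest?

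We let the learner play subspaces of dimension $K$, where $1\le k\le K<d$, and write
\[
s:=K+1-k .
\]
The original problem is the case $K=k$ and $s=1$. Let $\rho=\rho(k,K,d,\kappa)$ be the infimum of the numbers $c\ge1$ for which some deterministic learner, knowing $T$, guarantees
\[
\sum_{t=1}^T\ell_t(U_t)\le c\cdot\CW+o(T)
\]
on every stream. The $o(T)$ term may depend on the parameters but not on the stream. Define $\rd\le\rho$ in the same way for streams with diagonal weights. For randomized learners both quantities equal one.

Without weights, an argument of Warmuth and Kuzmin~\cite{WK08} forces ratio $k+1$ when $K=k$. Ignoring the weights costs at most another factor $\kappa$. One might expect to avoid this second factor, since the learner sees all past weights and may compute for as long as it likes. We show that the two factors do multiply. We also show that extra rank reduces their product at a rate that a polynomial-time algorithm can attain.

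\textbf{Paper organization.}
Section~\ref{sec:contrib} lists the results. Section~\ref{sec:general} gives the algorithm and the matching lower bound for general weight matrices. Section~\ref{sec:diag} treats entrywise weights. Related work and all proofs are in the appendices.

\section{Our Contributions}\label{sec:contrib}

\textbf{A deterministic polynomial-time learner for the true loss.}
We obtain ratio $1+k\kappa/s$ (Theorem~\ref{thm:upper}). At the price of a factor $1+\eps$, the additive term is independent of both $T$ and $d$. In particular, rank $O(k\kappa/\eps)$ gives a $(1+\eps)$ comparison with $\CW$. The $(1+\eps)$ algorithm of~\cite{GLWZ26} keeps rank $k$, but it is randomized and takes time exponential in $k(d-k)$. Their polynomial-time guarantee is for a different loss and comparator.

\textbf{A matching lower bound.}
For $k\ge3$, no deterministic learner has ratio below $1+(k-2)\kappa/s$ (Theorem~\ref{thm:lower}). This determines $\rho-1$ to within a factor $1-2/k$, simultaneously for all $K$, $d$ and $\kappa$. A separate construction for $k\le2$ shows that $\sup_d\rho(k,k,d,\kappa)=\Theta(k\kappa)$ at every rank.

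\textbf{Entrywise weights via folding.}
The preceding adversary places a large weight on a direction of its choice. A diagonal weight matrix can only select coordinates. We nevertheless prove $\rd=\Omega\bigl(k\kappa/(s\log\log\kappa)\bigr)$ in high dimension, when $k/s$ is at least a constant multiple of $\log\log\kappa$ (Theorem~\ref{thm:diag}). Two weight values suffice.

\textbf{The optimal ratio at rank one.}
For $K=k=1$, we prove $\rd=\Theta(\min\{d,\sqrt\kappa\})$ (Theorem~\ref{thm:one}). Thus entrywise and general weights have polynomially different ratios, and the rank condition in the previous result cannot simply be dropped.

\section{Deterministic Online WLRA}\label{sec:general}

\subsection{Fantope Extension with Spectral Rounding}

The learner maintains a point of the Fantope $\mathcal F_k(d)=\{P:0\preceq P\preceq I,\ \tr P=k\}$, the convex hull of the rank-$k$ projectors. For an example $(x,W)$, put
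\begin{equation}\label{eq:ext}
Q=I-P,\qquad y=(P+W^{-1}Q)^{-1}x,\qquad f(P)=x^\top Qy .
\end{equation}
When $P$ is invertible,
\[
f(P)=\min_{z\in\R^d}\bigl\{\|x-z\|_W^2-\|z\|_2^2+z^\top P^{-1}z\bigr\},
\]
and the minimizer is $z=Py$. This is a matrix perspective relaxation in the sense of~\cite{AEP08,BCP23}. It is convex in $P$ because $W\succeq I$, and its gradient is $-yy^\top$. If $P$ is a projector, then $W(x-Py)=Qy$ is orthogonal to its range, so $f(P)$ is exactly the WLRA loss. The projection surrogate of~\cite{GLWZ26} lacks this last property.

Since the gradient has rank one, we can pass $y$ to an unweighted online PCA algorithm. We use the capped matrix multiplicative update of Warmuth and Kuzmin~\cite{WK08}, and we play a leading eigenspace where they sample one.

\begin{algorithm}[ht]
\caption{Rounded Fantope learner for online WLRA}\label{alg:main}
\begin{algorithmic}[1]
\Require Ranks $k\le K<d$, weight bound $\kappa$, accuracy $0<\eps\le1$.
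\State $Q_1\gets\frac{d-k}{d}I$ and $\eta\gets\eps/\kappa$.
\For{$t=1,2,\ldots$}
\State $P_t\gets I-Q_t$. Play the span $U_t$ of its top $K$ eigenvectors, with a fixed rule for ties.
\State Receive $(x_t,W_t)$ and set $y_t\gets(P_t+W_t^{-1}Q_t)^{-1}x_t$.
\State $\widehat Q_t\gets\exp\bigl(\log Q_t-\eta\,y_ty_t^\top/\kappa^2\bigr)$.
\State Form $Q_{t+1}$ by replacing each eigenvalue $\lambda$ of $\widehat Q_t$ with $\min\{1,\theta\lambda\}$, where $\theta>0$ gives trace $d-k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

There are two steps, both proved in Appendix~\ref{app:upper}. The update makes $\sum_tf_t(P_t)$ competitive with $\CW$. Rounding then discards only eigenvalues $\lambda\le k/(K+1)$. Using such an eigendirection already costs $\lambda^{-1}-1\ge s/k$ per unit of squared length in $f$, while deleting it costs at most $\kappa$.

\begin{theorem}\label{thm:upper}
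For every stream and every $T$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\ell_t(U_t)\le(1+\eps)\Bigl(1+\frac{k\kappa}{s}\Bigr)\Bigl(\CW+\frac{k\kappa^3}{\eps}\Bigr).
\]
Consequently $\rho\le1+k\kappa/s$.
\end{theorem}

Running the unweighted case of this algorithm on a weighted stream gives the bound $\kappa+k\kappa/s$. Reading the weights therefore improves the first term from $\kappa$ to $1$. We show next that the second term is essentially unavoidable.

\textbf{Computational cost.}
A round uses a constant number of $d\times d$ inversions and symmetric eigendecompositions. This is $O(d^3)$ operations under the real-arithmetic conventions of~\cite{GLWZ26}.

\subsection{Optimality of the Ratio}

Against a deterministic learner, the adversary knows $U_t$. It picks a unit vector $x\perp U_t$ and the weight $W=I+(\kappa-1)xx^\top$, so the learner pays $\kappa$. A comparator $V$ can fit the heavy direction by stretching its projection of $x$, which leaves an error only in light directions. If $a$ is the squared length of that projection, this costs $(1-a)/a$. For a uniformly random $V\subseteq\R^{K+1}$ the expected cost is $s/(k-2)$.

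For $k\le2$ this expectation diverges. We then replace the sphere by a closed curve of directions in a higher-dimensional space. Along the curve, the inner product with each comparator passes through zero very quickly.

\begin{theorem}\label{thm:lower}
Let $1\le k\le K<d$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $k\ge3$, then $\rho\ge1+(k-2)\kappa/s$.
\item[(b)] If $K=k\le2$ and $d\ge4\kappa+1$, then $\rho\ge\kappa/1000$.
\item[(c)] If $\rho\le1+\eps$ with $0<\eps\le1/4$, then $K+1\ge k\kappa/(2\eps)$.
\end{enumerate}
\end{theorem}

By (c) and Theorem~\ref{thm:upper}, the least rank that permits a deterministic $(1+\eps)$ comparison in high dimension is $\Theta(k\kappa/\eps)$. All our hard streams can be written down in advance by simulating the learner. The randomized guarantee of~\cite{GLWZ26} therefore applies to the same streams.

\section{Entrywise Weights}\label{sec:diag}

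\subsection{A Lower Bound by Folding}

With diagonal weights, the adversary has to build its light and heavy directions from coordinates. We embed a small parameter space by a tall matrix $A$, so that each coordinate of the data is a linear form in the parameters. Giving weight $\kappa$ to some of these forms makes every direction expensive except their near-common kernel. We want this kernel to be a line $\R\gamma(\tau)$ that moves continuously and returns to its starting position with its orientation reversed.

The line must be located to precision about $\kappa^{-1/2}$. One form for each position would be too expensive, since the unused forms still have weight one. Instead, we repeatedly fold the position with a sawtooth map and store the remainders as extra parameters. Forms that act on a remainder of size $\delta$ cost only $O(\delta^2)$ each, so we can afford about $1/\delta$ of them. The next remainder then has size $\delta^2$. Hence $O(\log\log\kappa)$ parameters suffice for one moving line.

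We take a direct sum of about $k/\log\log\kappa$ such blocks. The learner may mix the blocks or leave the image of $A$ altogether. A Borsuk--Ulam type argument handles every such choice. It finds positions of the lines, and a heavy vector, such that the vector is orthogonal to $U_t$ in the weighted inner product.

\begin{theorem}\label{thm:diag}
Let $\kappa\ge64$ and let $m$ be an integer with $1\le m\le\lceil\log_2\log_2\kappa\rceil$. If $k\ge4s(m+2)$ and $d\ge3\kappa(K+1)$, then
\[
\rd\ \ge\ 10^{-6}\cdot\frac{k\,\kappa^{1-2^{-m}}}{m\,s}.
\]
This holds even if every weight belongs to $\{1,\kappa\}$.
\end{theorem}

The largest choice of $m$ has $\kappa^{2^{-m}}\le2$. For $k\ge4s(m+2)$ it matches Theorem~\ref{thm:upper} up to $O(\log\log\kappa)$. For fixed $K=k\ge12$ and growing $\kappa$, the choice $m=\lfloor k/4\rfloor-2$ gives $\sup_d\rd=\Omega(\kappa^{1-2^{-m}})$. The exponent approaches one exponentially fast in the rank.

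\subsection{Rank One}

For lines, a better rounding is available. Given a distribution over unit vectors $v$, we choose the magnitudes of the played vector by averaging $|v_i|$, and we choose its signs separately. An example that most of the distribution fits well ties together the signs of some coordinates. Such an example either nearly determines the whole line or occupies an $\Omega(\kappa^{-1/2})$ fraction of the squared mass. There is then too little room for a long, inconsistent cycle of sign constraints. A cycle of length $\min\{d,\lfloor\sqrt\kappa\rfloor\}$ gives the matching lower bound.

\begin{theorem}\label{thm:one}
Let $K=k=1$, $d\ge2$, $\kappa\ge1$ and $M=\min\{d,\sqrt\kappa\}$. Then $M/6\le\rd\le2200M$.
\end{theorem}

The upper bound rounds the expert distribution of~\cite{GLWZ26}, and we do not claim that it is efficient.

\textbf{Remaining gaps.}
We do not know whether the $\log\log\kappa$ loss in Theorem~\ref{thm:diag} is necessary. For diagonal weights and $K\ge2$, our bounds do not match when $k/s$ is below the threshold in that theorem. In particular, the optimality of rank $k\kappa/\eps$ is proved only for general weight matrices. For general weights with $k\le2$, the order of $\rho$ remains open when $K>k$ and $K$ is much smaller than $\kappa$.

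\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system. No experiments were run.

\appendix

\section{Related Work}

\textbf{Determinism in online learning.}
For binary prediction with experts, deterministic learners lose a factor two and randomized learners do not~\cite{LW94}. Warmuth and Kuzmin~\cite{WK08} give the analogous factor $d/(d-k)$ for online PCA by presenting a vector orthogonal to the learner's subspace. Restricted to $k+1$ dimensions, this is $k+1$. Theorem~\ref{thm:lower}(a) uses their choice of vector and adds a weight along it. Optimal randomized regret for online PCA is given in~\cite{NKW16}. Garber~\cite{Gar19} analyzes gradient ascent on a single vector when the data have a stochastic component. We know of no earlier determination of the deterministic ratio with weights.

\textbf{Weighted low-rank approximation.}
Offline WLRA is NP-hard~\cite{GG11}, and~\cite{GLWZ26} derives from this a barrier to efficient online learning at rank $k$. Our lower bounds need no complexity assumption. Relaxing the rank is a standard remedy offline~\cite{BRW21,WY24}. In particular, rank about $k\kappa$, up to logarithmic factors, suffices offline for convex objectives of condition number $\kappa$~\cite{AS21}. Those algorithms see all the data before choosing a subspace.

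\textbf{Sources of the techniques.}
The perspective term $z^\top P^{-1}z$ comes from~\cite{AEP08,BCP23}. The update in Algorithm~\ref{alg:main} and Lemma~\ref{lem:meg} are from~\cite{WK08}; we include the short proof. Lemma~\ref{lem:adv} is the easy direction of an approachability argument~\cite{Bla56}. The curve in Theorem~\ref{thm:lower}(b) is modeled on large-margin embeddings of threshold functions~\cite{FSSS03}. Repeated folding appears in the polyhedral approximation of the disk by Ben-Tal and Nemirovski~\cite{BN01}, where each fold halves the error. Our folds square it. The topological step is an instance of the Borsuk--Ulam theorem for products of spheres~\cite{Ram96}.

\section{Preliminaries}

\textbf{Notation.}
For an example $(x,W)$, write $\ell_{x,W}(U)=\min_{z\in U}\|x-z\|_W^2$, or just $\ell(U)$. For a nonzero vector $u$, write $\ell(u)=\ell(\R u)$. Since $W\succ0$, the loss is continuous on each Grassmannian. It is homogeneous of degree two in $x$, so the bound $\|x\|_2\le1$ can be ignored when we compare two losses on one example. We write $P_U$ for the orthogonal projector onto $U$ and set $\sgn0=1$.

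\textbf{Hard distributions.}
Call a distribution of subspaces $V\in\Gr(k,d)$ \emph{$c$-hard} if, for every $U\in\Gr(K,d)$, some example satisfies
\[
\ell(U)>0\qquad\text{and}\qquad\ell(U)\ge c\,\E_V\ell(V).
\]

\begin{lemma}\label{lem:adv}
If a $c$-hard distribution exists for $(k,K,d)$, then $\rho\ge c$, and such distributions also exist for $(k,K,d+1)$ and $(k+1,K+1,d+1)$. The same holds for $\rd$ when only diagonal weights are used.
\end{lemma}

\begin{proof}
Fix $0<c'<c$. The function $U\mapsto\sup_{(x,W)}\{\ell(U)-c'\E\ell(V)\}$ is positive and lower semicontinuous on a compact space. It therefore exceeds some $\delta>0$ everywhere. Given a deterministic learner, choose each example so that $\ell_t(U_t)\ge c'\E\ell_t(V)+\delta$. Then
\[
\sum_t\ell_t(U_t)\ge c'\,\E\sum_t\ell_t(V)+\delta T\ge c'\CW+\delta T ,
\]
so ratio $c'$ is not achievable.

For $(k,K,d+1)$, keep the distribution. Given $U$, take the example for a $K$-dimensional subspace containing its projection to $\R^d$, and append a zero coordinate of weight one. The loss of $U$ is at least the loss of that subspace.

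For $(k+1,K+1,d+1)$, use $V\oplus\R e_{d+1}$. If $e_{d+1}\notin U$, the example $(e_{d+1},I)$ works. Otherwise $U=U'\oplus\R e_{d+1}$, and we extend the example for $U'$ as before.
\end{proof}

\section{Fantope Extension and Spectral Rounding}\label{app:upper}

We first compare $f$ with the comparator's loss and the learner's loss on one example. We then sum over the stream.

\begin{lemma}[One example]\label{lem:one}
Let $P\in\mathcal F_k(d)$, and define $Q$, $y$ and $f=f(P)$ by \eqref{eq:ext}. Then:
\begin{enumerate}
\item[(i)] $y$ is well defined, $\|y\|_2\le\kappa$, and $y^\top Qy\le\kappa f$;
\item[(ii)] for every subspace $V$, with $Q^\star=I-P_V$, we have $f-\ell(V)\le y^\top(Q-Q^\star)y$;
\item[(iii)] the span $U$ of the top $K$ eigenvectors of $P$ satisfies $\ell(U)\le(1+k\kappa/s)f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=I-W^{-1}$, so $0\preceq D\preceq(1-1/\kappa)I$. The matrix $P+W^{-1}Q=I-DQ$ has an inverse of operator norm at most $\kappa$. Put $r=Qy$. Then
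\begin{equation}\label{eq:f}
x=Py+W^{-1}r=y-Dr,\qquad f=y^\top PQy+r^\top W^{-1}r=y^\top Qy-r^\top Dr .
\end{equation}
Since $PQ\succeq0$, we get $\kappa f\ge y^\top PQy+y^\top Q^2y=y^\top Qy$. This proves (i).

For (ii), let $r^\star=Q^\star y$, which is orthogonal to $V$. For every $z\in V$, completing the square gives $\|x-z\|_W^2\ge2x^\top r^\star-r^{\star\top}W^{-1}r^\star$. Substitute $x=y-Dr$ and $W^{-1}=I-D$, and use $y^\top r^\star=\|r^\star\|_2^2=y^\top Q^\star y$. This gives
\[
\ell(V)\ge y^\top Q^\star y+(r^\star-r)^\top D(r^\star-r)-r^\top Dr\ge y^\top Q^\star y-r^\top Dr .
\]
Subtracting from the last expression in \eqref{eq:f} proves (ii).

For (iii), let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $P$, and let $y_i$ be the coordinates of $y$ in its eigenbasis. For $i>K$ we have $\lambda_i\le k/(K+1)$, that is, $\lambda_i\le(k/s)(1-\lambda_i)$. The vector $e=(I-P_U)Py$ therefore satisfies
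\[
\|e\|_W^2\le\kappa\sum_{i>K}\lambda_i^2y_i^2\le\frac{k\kappa}{s}\,y^\top PQy .
\]
Now $x-P_UPy=W^{-1}r+e$. The triangle and Cauchy--Schwarz inequalities, together with \eqref{eq:f}, give
\[
\sqrt{\ell(U)}\le\sqrt{r^\top W^{-1}r}+\sqrt{k\kappa/s}\,\sqrt{y^\top PQy}\le\sqrt{(1+k\kappa/s)f}.\qedhere
\]
\end{proof}

\begin{lemma}[Matrix update, after~\cite{WK08}]\label{lem:meg}
For every projector $Q^\star$ of rank $d-k$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^Ty_t^\top(Q_t-Q^\star)y_t\le\frac\eta2\sum_{t=1}^Ty_t^\top Q_ty_t+\frac{k\kappa^2}{\eta}.
\]
\end{lemma}

\begin{proof}
Every $Q_t$ satisfies $0\prec Q_t\preceq I$ and $\tr Q_t=d-k$. Let $\Delta(X,Y)=\tr(X\log X-X\log Y-X+Y)\ge0$ be the von Neumann divergence. Initially $\Delta(Q^\star,Q_1)=(d-k)\log\frac d{d-k}\le k$.

Put $v=y_t/\kappa$. Since $\|v\|_2\le1$, we have $e^{-\eta vv^\top}\preceq I-(1-e^{-\eta})vv^\top$. The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ then gives
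\[
\Delta(Q^\star,Q_t)-\Delta(Q^\star,\widehat Q_t)=\tr Q_t-\tr\widehat Q_t-\eta\,v^\top Q^\star v\ge\Bigl(\eta-\frac{\eta^2}2\Bigr)v^\top Q_tv-\eta\,v^\top Q^\star v .
\]
Next, $\log Q_{t+1}-\log\widehat Q_t=(\log\theta)I-Z$, where $Z\succeq0$ and $Q_{t+1}Z=Z$. Hence
\begin{align*}
\Delta(Q^\star,\widehat Q_t)-\Delta(Q^\star,Q_{t+1})-\Delta(Q_{t+1},\widehat Q_t)
&=\tr\bigl((Q^\star-Q_{t+1})((\log\theta)I-Z)\bigr)\\
&=\tr\bigl((I-Q^\star)Z\bigr)\ge0 .
\end{align*}
So the first inequality remains true with $Q_{t+1}$ in place of $\widehat Q_t$ on its left side. Sum it over $t$ and multiply by $\kappa^2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F=\sum_tf_t(P_t)$. Apply Lemma~\ref{lem:one}(ii) to an optimal comparator, then Lemma~\ref{lem:meg}, and then Lemma~\ref{lem:one}(i). We obtain
\[
F-\CW\le\frac{\eta\kappa}2F+\frac{k\kappa^2}\eta=\frac\eps2F+\frac{k\kappa^3}\eps .
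\]
Since $(1-\eps/2)^{-1}\le1+\eps$, Lemma~\ref{lem:one}(iii) gives the stated inequality. For the bound on $\rho$, take $\eps=T^{-1/2}$ and use $\CW\le\kappa T$.
\end{proof}

\section{Lower Bound for General Weights}

All three parts of Theorem~\ref{thm:lower} use examples with one heavy direction.

\begin{lemma}\label{lem:spike}
Let $\|x\|_2=1$, $W=I+(\kappa-1)xx^\top$ and $a=\|P_Vx\|_2^2$. Then
\[
\ell(V)=\frac{\kappa(1-a)}{1+(\kappa-1)a}.
\]
In particular, $\ell(V)=\kappa$ if $x\perp V$. If $a>0$, then $\ell(V)=\kappa R/(\kappa+R)$ with $R=(1-a)/a$.
\end{lemma}

\begin{proof}
For $z\in V$ with $x^\top z=b$, we have $\|x-z\|_W^2=\kappa(1-b)^2+\|z\|_2^2-b^2$. If $a=0$, then $b=0$ and the minimum is $\kappa$. Otherwise the least value of $\|z\|_2^2$ for a given $b$ is $b^2/a$. It remains to minimize $\kappa(1-b)^2+Rb^2$ over $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
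For (a) and (c), let $V$ be a uniformly random $k$-dimensional subspace of $\R^{K+1}\subseteq\R^d$. Given $U$, choose a unit vector $x\in\R^{K+1}\cap U^\perp$ and use the example of Lemma~\ref{lem:spike}. Then $\ell(U)=\kappa$. Moreover $R$ is a ratio $\chi_s^2/\chi_k^2$ of independent chi-squared variables, and $a$ has the Beta$(k/2,s/2)$ distribution.

(a) For $k\ge3$ we have $\E R=s/(k-2)$. The function $R\mapsto\kappa R/(\kappa+R)$ is concave, so
\[
\E\ell(V)\le\frac{\kappa}{1+(k-2)\kappa/s}.
\]
Now apply Lemma~\ref{lem:adv}.

(c) We have $\E a=\frac k{K+1}$ and $\E a^2=\frac{k(k+2)}{(K+1)(K+3)}\le3(\E a)^2$. Put $p=\kappa\,\E a$. By Cauchy--Schwarz,
\[
1-\frac{\E\ell(V)}\kappa=\E\frac{\kappa a}{1+(\kappa-1)a}\ge\frac{\kappa(\E a)^2}{\E a+\kappa\,\E a^2}\ge\frac p{1+3p}.
\]
Lemma~\ref{lem:adv} gives $\rho\ge1+p/(1+2p)$. If $\rho\le1+\eps$, then $p\le\eps/(1-2\eps)\le2\eps$.

(b) By Lemma~\ref{lem:adv}, it suffices to treat $k=1$ in some dimension at most $4\kappa$. Let $n=\lceil\log_2\kappa\rceil$ and $Z=\sum_{i=0}^n2^{-i/4}<7$. The identity $\sum_{j=1}^N\sin((2j-1)\theta)=\sin^2(N\theta)/\sin\theta$ shows that
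\[
h(\theta):=\frac1Z\sum_{i=0}^n2^{-i/4}\,\frac{\sin^2(2^i\theta)}{2^i\sin\theta}=\sum_{j=1}^{2^n}c_j\sin((2j-1)\theta),
\]
where $c_j\ge0$ and $\sum_jc_j=1$. In dimension $2^{n+1}\le4\kappa$, define the unit vectors
\begin{align*}
x(\theta)&=\bigl(\sqrt{c_j}\cos((2j-1)\theta),\ \sqrt{c_j}\sin((2j-1)\theta)\bigr)_j,\\
v(\phi)&=\bigl(-\sqrt{c_j}\sin((2j-1)\phi),\ \sqrt{c_j}\cos((2j-1)\phi)\bigr)_j .
\end{align*}
Then $x(\theta)^\top v(\phi)=h(\theta-\phi)$. Let $V=\R v(\phi)$ with $\phi$ uniform in $[0,2\pi]$. Since $x(\pi)=-x(0)$, every line $U$ is orthogonal to some $x(\theta)$. For this vector, Lemma~\ref{lem:spike} gives $\ell(U)=\kappa$ and $\ell(V)\le\min\{\kappa,h(\theta-\phi)^{-2}\}$.

The function $|h|$ is even and $\pi$-periodic, so we may take its argument to be uniform in $(0,\pi/2]$. For $0\le i\le n$, the interval $(2^{-i}\pi/4,\,2^{-i}\pi/2]$ has probability $2^{-i-1}$. On it, all terms of $h$ are nonnegative and the $i$th term is at least $2^{-i/4}/(7\pi)$. The remaining probability is $2^{-n-1}\le1/(2\kappa)$. Thus
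\[
\E\ell(V)\le49\pi^2\sum_{i\ge0}2^{-1-i/2}+\frac12<1000 .\qedhere
\]
\end{proof}

\section{Lower Bound for Entrywise Weights}

Fix $\kappa$ and $m$ as in Theorem~\ref{thm:diag}, and let $B=\lceil\kappa^{2^{-m}}\rceil$. Then $2\le B\le2\kappa^{2^{-m}}$. We construct one block, prove the topological statement, and then combine the blocks.

\subsection{One moving light direction}

For a diagonal matrix $W$ with entries in $[1,\kappa]$, let $W^+\succeq W$ be obtained by raising every entry larger than one to $\kappa$.

\begin{lemma}[Folding]\label{lem:fold}
There are an injective matrix $A\in\R^{d_0\times(m+2)}$ with $d_0\le8\kappa$, a continuous path $\gamma:[-1,1]\to\R^{m+2}\setminus\{0\}$, and a continuous path of diagonal matrices $I\preceq W(\tau)\preceq\kappa I$ such that:
\begin{enumerate}
\item[(i)] $\gamma(1)=-\gamma(-1)$ and $W(1)=W(-1)$;
\item[(ii)] $\|A\gamma(\tau)\|_{W(\tau)^+}^2\le218B\,\|\gamma(\tau)\|_2^2$ for every $\tau$;
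\item[(iii)] $\|Ax\|_{W(\tau)}^2\ge\frac\kappa{32}\|x\|_2^2$ whenever $x\perp\gamma(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_0=1$ and $\delta_i=B^{-2^{i-1}}$ for $1\le i\le m$. The ratios $n_i=\delta_i/\delta_{i+1}$ are integers, with $n_0=B$ and $n_i=1/\delta_i$ for $i\ge1$. Also $\delta_m\le\kappa^{-1/2}\le1/8$. Write vectors of $\R^{m+2}$ as $z=(z_*,z_0,\ldots,z_m)$, and define
\[
\gamma_*(\tau)=\tau,\qquad\gamma_0(\tau)=1-|\tau|,\qquad\gamma_{i+1}(\tau)=2\dist\bigl(\gamma_i(\tau),\delta_{i+1}\mathbb Z\bigr).
\]
Then $0\le\gamma_i\le\delta_i$, $\|\gamma\|_2^2\ge1/2$, and $\gamma(\pm1)=(\pm1,0,\ldots,0)$.

The rows of $A$ are the \emph{final form} $z\mapsto z_m$ and, for each $0\le i<m$, the \emph{level-$i$ forms}
\[
z\mapsto z_i-\frac\xi2z_{i+1}-q\,\delta_{i+1}(z_0+\zeta z_*),\qquad\xi,\zeta\in\{\pm1\},\quad q\in\{0,1,\ldots,n_i\}.
\]
If $Az=0$, the final form and the forms with $q=0$ give $z_m=\dots=z_0=0$. A form with $q=1$ then gives $z_*=0$, so $A$ is injective.

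Level $i$ has at most $8n_i$ forms. Since $2^m\le2\log_2\kappa$, we have $B^{2^m}\le2^{2^m}\kappa\le\kappa^3$, and hence $\sum_{i=1}^{m-1}n_i\le2\kappa^{3/4}$. Together with $B\le2\sqrt\kappa$, this gives $d_0\le1+16\sqrt\kappa+16\kappa^{3/4}\le8\kappa$.

Let $\omega=(\kappa d_0)^{-1/2}$. Give the final form weight $\kappa$, and give every other form $a$ the weight
\[
1+(\kappa-1)\max\bigl\{0,\ 1-|a(\gamma(\tau))|/\omega\bigr\}.
\]
These weights are continuous in $\tau$ and unchanged when $\gamma$ is negated. This proves (i).

For (ii), the final form contributes at most $\kappa\delta_m^2\le1$. The other forms that have weight $\kappa$ in $W(\tau)^+$ contribute at most $\kappa d_0\omega^2=1$ in total. Since $|\gamma_0+\zeta\gamma_*|\le1$, every level-$i$ form has absolute value at most $3\delta_i$ on $\gamma$. The forms of weight one therefore contribute at most
\[
\sum_{i=0}^{m-1}72\,n_i\delta_i^2=72\Bigl(B+\sum_{i=1}^{m-1}\delta_i\Bigr)\le72(B+1).
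\]
The total is at most $72B+74\le109B\le218B\|\gamma\|_2^2$.

For (iii), fix $\tau$. Let $\zeta=\sgn\tau$ and $h(z)=z_0+\zeta z_*$, so that $h(\gamma)=1$. At level $i$, let $q\delta_{i+1}$ be a multiple of $\delta_{i+1}$ nearest to $\gamma_i$. Then $0\le q\le n_i$, and $\gamma_i=q\delta_{i+1}+\xi_i\gamma_{i+1}/2$ for some sign $\xi_i$. The corresponding form vanishes on $\gamma$ and so has weight $\kappa$. Let $L$ be the matrix of these $m$ forms and the final form. Then $\|L\gamma\|_2\le\delta_m\le1/8$.

If $h(z)=0$, the entries of $Lz$ are $z_i-\xi_iz_{i+1}/2$ for $i<m$, followed by $z_m$. Since also $|z_*|=|z_0|$,
\[
\|Lz\|_2\ge\frac12\|(z_0,\ldots,z_m)\|_2\ge\frac{\|z\|_2}{2\sqrt2}.
\]
Given $x\perp\gamma$, apply this to $z=x-h(x)\gamma$. We have $\|z\|_2\ge\|x\|_2$ and $|h(x)|\le\sqrt2\|x\|_2$, so
\[
\|Lx\|_2\ge\Bigl(\frac1{2\sqrt2}-\frac{\sqrt2}8\Bigr)\|x\|_2=\frac{\|x\|_2}{\sqrt{32}}.
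\]
Finally, $\|Ax\|_{W(\tau)}^2\ge\kappa\|Lx\|_2^2$.
\end{proof}

\subsection{Finding a vector that the learner misses}

We use a standard fact: if a real vector bundle of rank $n$ has a nowhere-zero continuous section, then its Stiefel--Whitney class $w_n$ vanishes~\cite[\S4]{MS74}.

\begin{lemma}\label{lem:top}
Let $F_1,\ldots,F_K,G_1,\ldots,G_j$ be continuous real functions of $(x,\tau)\in S^K\times[-1,1]^j$, all odd in $x$. Suppose that, for each $l$, changing $\tau_l$ from $-1$ to $1$ negates $G_l$ and preserves all the other functions. Then the $K+j$ functions have a common zero.
\end{lemma}

\begin{proof}
Identify $x$ with $-x$, and identify the endpoints of each interval. The quotient is $\mathbb{RP}^K\times(S^1)^j$. Its mod-two cohomology ring is
\[
\mathbb F_2[\alpha,\beta_1,\ldots,\beta_j]/(\alpha^{K+1},\beta_1^2,\ldots,\beta_j^2).
\]
Here $\alpha$ is the first Stiefel--Whitney class of the tautological line bundle $\Lambda$, and $\beta_l$ is that of the M\"obius bundle $\Theta_l$ on the $l$th circle. By the hypotheses, each $F_i$ is a section of $\Lambda$ and each $G_l$ is a section of $\Lambda\otimes\Theta_l$. The top class of the direct sum of these bundles is
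\[
\alpha^K\prod_{l=1}^j(\alpha+\beta_l)=\alpha^K\beta_1\cdots\beta_j\ne0 .
\]
So the combined section vanishes somewhere.
\end{proof}

\subsection{Combining the blocks}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Let $j=\lfloor(K+1)/(m+2)\rfloor$. By assumption $j\ge4s$, and so
\begin{equation}\label{eq:j}
j-s-1\ge\frac j2\ge\frac k{4(m+2)}\ge\frac k{12m}.
\end{equation}
Let $\mathbf A$ be the block-diagonal matrix with $K+1$ columns that consists of $j$ copies of $A$ and an identity block on the remaining columns. It is injective and has at most $8\kappa j+K+1\le3\kappa(K+1)$ rows. By Lemma~\ref{lem:adv}, we may take $d$ to be its number of rows.

For $\tau\in[-1,1]^j$, let $\mathbf W(\tau)$ equal $W(\tau_l)$ on block $l$ and $\kappa I$ on the identity block. Let $\Gamma(\tau)$ be the $(K+1)\times j$ matrix whose $l$th column is $\gamma(\tau_l)/\|\gamma(\tau_l)\|_2$, placed in block $l$. Its columns are orthonormal. The comparator is
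\[
V=\mathbf A(\ker N),
\]
where $N$ is an $s\times(K+1)$ matrix of independent standard Gaussians. Almost surely $\dim V=k$.

Fix $U\in\Gr(K,d)$ with basis $u_1,\ldots,u_K$. By Lemma~\ref{lem:fold}(i), the functions
\[
F_i(x,\tau)=u_i^\top\mathbf W(\tau)\mathbf Ax,\qquad G_l(x,\tau)=(\Gamma(\tau)^\top x)_l
\]
satisfy the hypotheses of Lemma~\ref{lem:top}. Fix a common zero $(x,\tau)$ and drop $\tau$ from the notation. We use the example $(\mathbf Ax,\mathbf W^+)$. Its weights lie in $\{1,\kappa\}$, and it does not depend on $N$.

The vector $\mathbf Ax$ is $\mathbf W$-orthogonal to $U$, and each block of $x$ is orthogonal to its light direction. By Lemma~\ref{lem:fold}(iii),
\[
\ell_{\mathbf Ax,\mathbf W^+}(U)\ge\ell_{\mathbf Ax,\mathbf W}(U)=\|\mathbf Ax\|_{\mathbf W}^2\ge\kappa/32 .
\]

For the comparator, note that $x$ and the columns of $\Gamma$ are orthonormal. Hence $g=Nx\in\R^s$ and $H=N\Gamma\in\R^{s\times j}$ are independent and standard Gaussian. Put $c=H^\top(HH^\top)^{-1}g$. Then $N(x-\Gamma c)=0$, so $\mathbf A(x-\Gamma c)\in V$. The blocks occupy disjoint coordinates, and Lemma~\ref{lem:fold}(ii) gives
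\[
\ell(V)\le\|\mathbf A\Gamma c\|_{\mathbf W^+}^2\le218B\,\|c\|_2^2 .
\]
Each diagonal entry of $(HH^\top)^{-1}$ is the inverse squared distance from one row of $H$ to the span of the others. It is thus the reciprocal of a $\chi^2_{j-s+1}$ variable. Therefore
\[
\E\|c\|_2^2=\E\tr(HH^\top)^{-1}=\frac s{j-s-1}.
\]
Using \eqref{eq:j} and $B\le2\kappa^{2^{-m}}$, we conclude that
\[
\ell(U)\ge\frac{\kappa\,(j-s-1)}{32\cdot218\,Bs}\,\E\ell(V)\ge10^{-6}\cdot\frac{k\,\kappa^{1-2^{-m}}}{ms}\,\E\ell(V).
\]
Lemma~\ref{lem:adv} completes the proof.
\end{proof}

\section{Rank One with Entrywise Weights}

Throughout this appendix, $W=\mathrm{diag}(w_1,\ldots,w_d)$ and $M=\min\{d,\sqrt\kappa\}$. We write $|v|$ for the entrywise absolute value and $\circ$ for the entrywise product. The main step is to replace a distribution of lines by a single line before the example is known.

\begin{lemma}[Rounding a distribution of lines]\label{lem:line}
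For every finitely supported distribution of unit vectors $v\in\R^d$, there is a vector $u\ne0$ such that $\ell(u)\le2200M\,\E\ell(v)$ for every example with diagonal weights.
\end{lemma}

\begin{proof}
We may assume that no vector in the support has a zero coordinate. The general case follows by perturbing the support and taking a convergent subsequence of the resulting lines.

Normalize each example so that $\|x\|_W=1$, and write $\delta=\E\ell(v)$. Then $\ell(v)$ is the squared sine of the $W$-angle between $x$ and $v$. Put $r=1/(500M)$, and call the example \emph{critical} if $\delta\le r$. Since $\ell(u)\le1$, only critical examples need attention.

\medskip\noindent\textbf{Magnitudes.}
We find a positive vector $p$ such that every critical example satisfies
\begin{equation}\label{eq:mag}
\ell_{|x|,W}(p)\le4M\delta .
\end{equation}
Take $p=\E[c(v)|v|]$ for a positive function $c$ chosen below. Since $\langle|x|,|v|\rangle_W\ge|\langle x,v\rangle_W|$, the component of $|v|$ that is $W$-orthogonal to $|x|$ has norm at most $\|v\|_W\sqrt{\ell(v)}$. By the triangle and Cauchy--Schwarz inequalities,
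\[
\ell_{|x|,W}(p)\le\delta\cdot\frac{\E[c(v)^2\|v\|_W^2]}{\|p\|_W^2}.
\]

If $M=\sqrt\kappa$, take $c=1$. Since $1\le\|v\|_W\le\sqrt\kappa$,
\[
\|p\|_W\ge\langle p,|x|\rangle_W\ge\E\bigl[\|v\|_W(1-\ell(v))\bigr]\ge\E\|v\|_W-\sqrt\kappa\,\delta\ge\tfrac12\E\|v\|_W .
\]
Also $\E\|v\|_W^2\le\sqrt\kappa\,(\E\|v\|_W)^2$, and \eqref{eq:mag} follows.

If $M=d$, we use Sinkhorn's theorem~\cite{Sin67}: a positive matrix can be scaled by positive row and column factors to have any positive row and column sums with equal totals. It gives positive numbers $a_i$ and $c(v)$ with $a_i\E[c(v)|v_i|]=1$ for each $i$, and $\sum_ia_ic(v)|v_i|=d$ for each $v$. Hence $c(v)|v_i|\le d\,p_i$, so $\E[c(v)^2v_i^2]\le d\,p_i^2$. Again \eqref{eq:mag} follows.

\medskip\noindent\textbf{Sign patterns.}
Consider the finite space of functions from the support to $\{\pm1\}$, with the metric $D(g,g')=\Pr[g(v)\ne g'(v)]$. Coordinate $i$ defines the point $g_i(v)=\sgn v_i$. For a critical example, let $b(v)v$ be the best fit to $x$, and call $g(v)=\sgn b(v)$ the \emph{center} of the example. Whenever $\sgn(x_i)g_i(v)\ne g(v)$, we have $(x_i-b(v)v_i)^2\ge x_i^2$. Therefore
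\begin{equation}\label{eq:center}
\sum_iw_ix_i^2\,D\bigl(\sgn(x_i)g_i,\,g\bigr)\le\delta\le r,\qquad\text{while}\qquad\sum_iw_ix_i^2=1 .
\end{equation}
Let $\mathcal C$ consist of all centers and their negatives. Join two points of $\mathcal C$ when their distance is at most $2r$. We claim that no connected component contains both a point and its negative.

Suppose that a path joins $g$ to $-g$. Along it, the $1$-Lipschitz function $D(g,\cdot)$ moves from $0$ to $1$ in steps of at most $2r$. So every number in $[0,1]$ is within $r$ of one of its values. It follows that any cover of $\mathcal C$ by balls of radii $R_1,\ldots,R_n$ satisfies
\begin{equation}\label{eq:cover}
\sum_{l=1}^n2(R_l+r)\ge1 .
\end{equation}
We exhibit a cover that violates this. If $M=d$, then \eqref{eq:center} places every point of $\mathcal C$ within $r$ of one of the $2d$ points $\pm g_i$. The sum in \eqref{eq:cover} is then $8dr<1$.

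Now let $M=\sqrt\kappa$. Call $v$ \emph{good} for a critical example if $\ell(v)\le1/(16M)$. By Markov's inequality, this fails with probability at most $16Mr<1/2$. Since $W\succeq I$, a good $v$ satisfies $\|x-b(v)v\|_2\le\frac14M^{-1/2}$. We distinguish two kinds of critical examples.

\emph{First kind: $\|x\|_2^2\ge1/M$.} For good $v$, the Euclidean angle between $x$ and $g(v)v$ is at most $\arcsin\frac14<\pi/4$. Take two such examples, with vectors $x,x'$ and centers $g,g'$. If $v$ is good for both, then $g(v)g'(v)=\sgn(x^\top x')$. So $g'$ is within $32Mr$ of $g$ or of $-g$. These centers and their negatives are therefore covered by two balls of radius $32Mr$.

\emph{Second kind: $\|x\|_2^2<1/M$.} For good $v$, we have $|b(v)|\le\frac54M^{-1/2}$. Let $J$ be the set of $i$ with $D(\sgn(x_i)g_i,g)\le2r$. By \eqref{eq:center}, $\sum_{i\in J}w_ix_i^2\ge1/2$. Writing $v_J$ for the restriction of $v$ to $J$, every good $v$ satisfies
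\[
\tfrac54M^{1/2}\|v_J\|_2\ge\sqrt\kappa\,|b(v)|\,\|v_J\|_2\ge\|b(v)v_J\|_W\ge\tfrac1{\sqrt2}-\tfrac14 .
\]
Thus $\|v_J\|_2^2\ge1/(8M)$ for good $v$, and $\E\|v_J\|_2^2\ge1/(16M)$. Place mass $\E v_i^2$ at each of $g_i$ and $-g_i$, for a total mass of two. The ball of radius $2r$ about a center of this kind, or about its negative, has mass at least $1/(16M)$. A maximal set of such points with pairwise distances above $4r$ therefore has at most $32M$ elements. The balls of radius $4r$ about its elements cover all such points.

For the combined cover, the sum in \eqref{eq:cover} is at most $4(32M+1)r+320Mr\le452Mr<1$. This proves the claim.

\medskip\noindent\textbf{The rounded line.}
Negation pairs up the components of $\mathcal C$. So there is a function $\chi:\mathcal C\to\{\pm1\}$ that is constant on components and has $\chi(-g)=-\chi(g)$. If $g_i$ is within $r$ of some $g\in\mathcal C$, set $\sigma_i=\chi(g)$. This is well defined, because any two such points $g$ are within $2r$ of each other. Otherwise set $\sigma_i=1$. Let $u=\sigma\circ p$.

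Consider a critical example with center $g$. If $D(\sgn(x_i)g_i,g)\le r$, then $\sigma_i=\sgn(x_i)\chi(g)$. By \eqref{eq:center}, the other coordinates have $\sum w_ix_i^2\le\delta/r$. Hence $\|\chi(g)x-\sigma\circ|x|\|_W^2\le4\delta/r=2000M\delta$. Together with \eqref{eq:mag}, this gives
\[
\sqrt{\ell_{x,W}(u)}\le\bigl\|\chi(g)x-\sigma\circ|x|\bigr\|_W+\sqrt{\ell_{|x|,W}(p)}\le(\sqrt{2000}+2)\sqrt{M\delta}\le\sqrt{2200M\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For the upper bound, we use the exact-comparator algorithm of~\cite[Theorem~4.1]{GLWZ26} with $k=1$. On round $t$ it samples from a finitely supported distribution $\mathcal D_t$ of lines that is determined by the earlier examples. On every fixed stream,
\[
\sum_{t=1}^T\E_{V\sim\mathcal D_t}\ell_t(V)\le\CW+O\bigl(\kappa\sqrt{dT\log(\kappa dT)}\bigr).
\]
The deterministic learner plays the line that Lemma~\ref{lem:line} assigns to $\mathcal D_t$. Its loss is at most $2200M\,\CW+o(T)$.

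For the lower bound, let $n=\lfloor M\rfloor\ge M/2$. If $n=1$, the claim follows from $\rd\ge1$. Otherwise, by Lemma~\ref{lem:adv}, we may work in $\R^n$. For $j\in\{1,\ldots,n\}$, let $v^{(j)}$ have its first $j$ coordinates equal to $1$ and the rest equal to $-1$. The comparator is $\R v^{(j)}$ with $j$ uniform.

Put $e_{n+1}=-e_1$. Example $i\in\{1,\ldots,n\}$ has $x=e_i+e_{i+1}$, weight $\kappa$ on the two coordinates where $x$ is nonzero, and weight one elsewhere. For $j\ne i$, one of $\pm v^{(j)}$ agrees with $x$ on both heavy coordinates, so its loss is at most $n$. For $j=i$, the loss is at most $2\kappa$. Since $n^2\le\kappa$, the expected loss is at most $n+2\kappa/n\le3\kappa/n$.

Given any $u\ne0$, put $u_{n+1}=-u_1$. Some $i$ has $u_iu_{i+1}\le0$. On example $i$, every multiple of $u$ is then wrong by at least one on a heavy coordinate, so $\ell(u)\ge\kappa$. Lemma~\ref{lem:adv} gives $\rd\ge n/3\ge M/6$.
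\end{proof}

\end{document}
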